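# Limits of Approximate Scores in Learning for Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned branching policies for mixed-integer linear programming replace strong branching scores by estimates. Cheng and Basu showed that a suitably chosen, arbitrarily small perturbation of these scores can enlarge the search tree exponentially. We strengthen their theorem in three ways, for programs with $n$ binary variables. First, an arbitrarily small change in a single score can turn a tree of $5$ nodes into the complete tree of $2^{n+1}-1$ nodes. Second, neither an adversary nor a particular expert is needed. For every scoring rule that is continuous in the objective, arbitrarily small random noise gives $\Omega(2^n)$ nodes with probability $0.99$ on some instance that exact strong branching solves with $2n+1$ nodes. Third, lookahead, memory and restarts do not remove the gap. An algorithm with exact LP solutions but slightly inexact objective data needs $\Omega(2^{n/2})$ queries on these instances. This is optimal up to a factor $O(n)$ among instances that can be solved by pruning a child at every branching.

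## 1 Introduction

A branch-and-bound solver for mixed-integer linear programs (MILPs) picks a branching variable at each node, and its cost depends on the tree that these choices produce together. Strong branching makes each choice by solving the linear programming (LP) relaxations of both children of every candidate. It tends to give small trees [5], but it is expensive, so solvers usually work with estimated scores.

### 1.1 Machine learning for branching

Branching scores are often learned, either by imitating strong branching [8, 9] or by training against tree size [6]. Cheng and Basu [3, Theorem 4.1] proved that accurate imitation does not ensure a small tree. On their packing instances with $5k$ binary variables, strong branching uses $2k+1$ nodes. Yet for each $\varepsilon>0$, some score function within $\varepsilon$ of the strong branching score uses at least $2^{k+1}-1$ nodes.

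Their proof scales the objective until every bound improvement falls below the floor constant in the product score. All candidates then tie, and the perturbation overrules the expert at exponentially many nodes. The theorem thus concerns one expert and one adversarial perturbation, and its authors suggest end-to-end training as a possible remedy. We therefore ask:

*When exact strong branching builds a small tree, can some better designed policy do the same with slightly inexact information?*

In the worst case the answer is no.

### 1.2 Our contributions

Table 1 compares our results with those of [3].

**Table 1.** Separations for instances with $n$ binary variables. SB stands for strong branching.

| | Cheng and Basu [3] | This paper |
|---|---|---|
| Small score errors | $2n/5+1$ versus at least $2^{n/5+1}-1$ nodes | $5$ versus $2^{n+1}-1$ nodes (Theorem 3.1) |
| Few deviations from SB | $k$ deviations cost a factor $2^{\Omega(k)}$ | One deviation costs a factor $\Theta(2^n)$ (Corollary 3.2) |
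| Unstable scores | SB under a chosen perturbation | Every continuous rule under random noise (Theorem 4.1) |
| General algorithms | Not considered | $\Omega(2^{n/2})$ queries (Theorem 4.3) |

Each result has a matching limit. No tree has more than $2^{n+1}-1$ nodes. The number $5$ cannot be lowered unless gaps fall below the floor constant (Proposition 3.3). The exponent $n/2$ is attained by an algorithm (Proposition 4.4). Unlike the instances of [3], ours are not packing programs.

**Organization.** Section 1.3 reviews earlier work and Section 2 fixes the model. Sections 3 and 4 state the results for strong branching and for general policies. Section 5 contains the proofs, and Section 6 discusses their scope.

### 1.3 Related work

**Sensitivity of score-based policies.** Besides [3], the closest result is that of Balcan, Dick, Sandholm and Vitercik [2, Theorem 3.2]. On their infeasible binary programs, moving the weight that mixes two scores across a threshold changes the tree size from $O(1)$ to $2^{(n-4)/2}$. Shah, Dey and Molinaro [13, Theorem 2] show that one cut can enlarge a strong branching tree exponentially. Both results concern particular scores. Sensitivity is also well documented experimentally [10], and Fischetti and Monaci [7] take as a working hypothesis that it is largely unavoidable. Theorem 4.1 proves a worst-case statement of this kind.

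**Branching on fractional variables.** Dey, Dubey, Molinaro and Shah [5, Corollary 1] show that branching only on fractional variables can cost an exponential factor. Their example and [13, Theorem 1] keep a useful variable out of reach by making it integral. We use this idea in Section 4. Our addition is a hidden set of branchings that makes the useful variables fractional. Exact strong branching finds this set, while approximate values carry no information about it.

**Techniques.** The variables $s_j\le 2\min(x_j,1-x_j)$ in Section 5.1 follow the compact formulation of the cross-polytope, as used in [4]. Section 5.2 uses McCormick's inequalities [11] and the standard lower bound argument for unstructured search. The encoding that proves Proposition 4.4 is modeled on the satisfiability coding lemma [12].

## 2 Preliminaries

### 2.1 Branch-and-Bound Trees

We consider feasible 0–1 MILPs that maximize $c^\top v$ over a polyhedron and have a finite LP value. There are $n$ binary variables, and the others are continuous. The optimal value is $\mathrm{OPT}$.

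A *node* $N$ is a partial assignment to the binary variables. Its LP value is $z(N)$, with $z(N)=-\infty$ if the LP is infeasible. The node is *open* if $z(N)>\mathrm{OPT}$ and *closed* otherwise. Extensions of closed nodes are closed, and so are complete assignments.

A *candidate* at $N$ is a binary variable that is fractional in an optimal LP solution. Every open node has one. We write $\Delta^{(b)}(N,j)$ for the decrease in LP value when variable $j$ is fixed to $b\in\{0,1\}$.

### 2.2 Score-Based Decisions and Noise

A score-based policy branches on a candidate of maximum score, applying a fixed tie-breaking rule to the set of maximizers. The strong branching policy $\pi_{\mathrm{SB}}$ uses the product score [1]

$$
\mathrm{Score}_{\mathrm{SB}}(N,j)=\max\{\Delta^{(0)}(N,j),\eta\}\cdot\max\{\Delta^{(1)}(N,j),\eta\}, \tag{1}
$$

which is $\infty$ if a child is infeasible. We assume $0\le\eta<1$. Larger values reduce to this case by scaling the objective.

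**Definition 2.1 (Continuous scoring rule).** Fix the constraints. A *scoring rule* is a function $\mathrm{Score}(c,N,v,j)$ of the objective $c$, the node $N$, its LP optimum $v$ and the candidate $j$. It is *continuous* if, for each fixed $(N,v,j)$, it is either a continuous real function of $c$ or identically $\infty$.

The dependence on $N$, $v$, $j$ and the constraints is unrestricted. Over a polytope, the LP value of each feasible node is continuous in $c$. Hence the definition covers (1) and every continuous function of lookahead LP values, at any depth. It also covers every neural network with continuous activations applied to these values, the instance data and $v$, however it was trained.

**Definition 2.2 (Noise).** A *noise* is a family of independent random variables $\xi(N,j)$, each with a density that does not depend on $c$. The noisy policy maximizes $\mathrm{Score}+\xi$.

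Uniform and Gaussian noise of any positive scale qualify. So does Gumbel noise, which gives softmax sampling at any positive temperature.

### 2.3 Tree Size Metrics

A *solving tree* branches at open nodes, on candidates, until all its leaves are closed. Its size is its number of nodes, which is at most $2^{n+1}-1$. We write $\mathcal T_\pi(I)$ for the solving tree that policy $\pi$ builds on instance $I$.

**Standing assumptions.** As in [3], only fractional variables may be branched on, and we use no presolve, propagation or cuts. Every run must branch at each open node it creates, so our lower bounds hold for any node order and incumbent. Each strong branching tree that we construct has exactly one leaf of value $\mathrm{OPT}$, whose LP optimum is unique and integral. Best-bound search without an initial incumbent therefore builds exactly that tree.

## 3 Errors in Strong Branching Scores

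Our first instance allows an accurate imitator only two outcomes. The decision at the root determines which one occurs.

**Theorem 3.1 (Extreme gap).** *For every $n\ge6$ and $\delta\in[0,1]$ there is a 0–1 MILP $J_{n,\delta}$ with binary variables $x_1,\dots,x_n$, with $n+1$ continuous variables and with $O(n)$ constraints, such that the following hold.*

1. *At every open node the LP optimum is unique, every free binary variable is a candidate, and all bound improvements are finite and at least $1$.*
2. *At the root, $x_1$ has the largest score, $(n-1)^2+\delta$, and $x_3,\dots,x_n$ have score $(n-1)^2$.*
3. *Suppose that the scores of a policy $\hat\pi$ differ from (1) by less than $(n-2)/2$ at all open nodes. Then*

$$
|\mathcal T_{\hat\pi}(J_{n,\delta})|=\begin{cases}5&\text{if $\hat\pi$ selects $x_1$ at the root,}\\ 2^{n+1}-1&\text{otherwise.}\end{cases}
$$

By item 1, the floor $\eta$ plays no role. Strong branching uses $5$ nodes under every tie-breaking rule if $\delta>0$, and under smallest-index tie-breaking if $\delta=0$.

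**Corollary 3.2 (One error, or random errors).** *Let $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/n$. The following hold on $J_{n,\delta}$.*

1. *Raising the root score of $x_3$ by $\varepsilon$, and keeping all other scores exact, gives $2^{n+1}-1$ nodes.*
2. *Adding independent uniform noise on $[-\varepsilon,\varepsilon]$ to all scores gives $2^{n+1}-1$ nodes with probability at least $1-2/n$.*

With $\delta=0$, one instance serves every $\varepsilon$, so item 1 implies [3, Theorem 4.1]. The policy in item 1 agrees with strong branching at all but one of its own $2^n-1$ decisions. In comparison, [3, Theorem 4.4] needs $\Omega(n)$ deviations to guarantee a factor $2^{\Omega(n)}$.

An expert tree with three nodes cannot behave in this way.

**Proposition 3.3 (Five nodes are necessary).** *Suppose that an instance has a solving tree with $3$ nodes and that $z(N)-\mathrm{OPT}>\eta$ at every open node. If a policy selects a maximizer of (1) at all but $k$ of its own branchings, its tree has at most $2(k+1)n+1$ nodes.*

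The condition involving $\eta$ holds in $J_{n,\delta}$, and it is automatic when $\eta=0$. The construction and proofs are in Section 5.1.

## 4 General Branching Policies

### 4.1 Instability of Every Continuous Scoring Rule

Theorem 3.1 leaves open whether a better score could keep the small trees of strong branching and also tolerate errors. Our main theorem rules this out for all continuous scores.

**Theorem 4.1 (No continuous rule is a stable substitute).** *Let $1\le m\le n-2$. There are 0–1 MILPs $I_{\theta,\delta}$, indexed by $\theta\subseteq[m]$ and $\delta\in(0,1]$, with $n$ binary and $O(n)$ continuous variables. They share one system of $O(n)$ constraints with coefficients in $\{0,\pm1,\pm2\}$, and they have the following properties.*

1. *Every feasible node has a unique LP optimum. Under every tie-breaking rule, $|\mathcal T_{\pi_{\mathrm{SB}}}(I_{\theta,\delta})|=2n+1$, and each branching in this tree has a closed child. No solving tree is smaller.*
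2. *Let $\hat\pi$ be the policy given by any continuous scoring rule and any noise. For all sufficiently small $\delta$, if $\theta$ is uniform and independent of the noise, then*

$$
\Pr\big[\,|\mathcal T_{\hat\pi}(I_{\theta,\delta})|>2^{n-m}\,\big]\ \ge\ 1-(m+2)\,2^{1-m}.
$$

3. *Suppose that the noise is uniform on $[-\varepsilon,\varepsilon]$ and that the finite scores are $L$-Lipschitz in $c$, in the $\ell_1$ norm, on $\{\|c\|_1\le4n^2\}$. Then item 2 holds whenever $\delta\le\varepsilon/(2^{m+1}n^4L)$.*

By averaging, the bound in item 2 also holds for some fixed $\theta$. Two choices of $m$ are of particular interest.

- With $m=12$, the tree has more than $2^{n-12}$ nodes with probability above $0.99$. This is within a constant factor of complete enumeration. In the setting of item 3, the objective coefficients need only $O(\log(n+L/\varepsilon))$ bits.
- With $m=\lfloor n/2\rfloor$, the tree has more than $2^{n/2}$ nodes with probability $1-2^{-\Omega(n)}$. For strong branching with uniform noise, this says that all but an exponentially small fraction of the $\varepsilon$-accurate score functions fail.

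Neither hypothesis can be removed. Without noise, strong branching is a continuous rule that succeeds. Without continuity, the indicator of the strong branching choice tolerates all noise smaller than $1/2$.

**Remark 4.2.** In these instances, every continuous variable equals $0$ or $1$ in every node optimum. Declaring these variables binary changes none of the trees, so the theorem also applies to pure 0–1 programs with $O(n)$ variables. Moreover, all branchings counted in the lower bound occur at nodes that retain more than half of the root gap. An optimality tolerance of up to half the root gap therefore does not help.

### 4.2 Lookahead, Memory and Restarts

We now drop the assumption that decisions come from a scoring rule. An algorithm with *$\varepsilon$-accurate access* receives the exact constraints and an objective within $\ell_1$ distance $\varepsilon$ of the true one. It may query any node, inside or outside its tree. The answer consists of:

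- the exact status of the node, open or closed;
- its exact LP optimum, or a report of infeasibility;
- its LP value and the strong branching scores of its candidates, with additive error at most $\varepsilon$.

The algorithm must output a solving tree whose internal nodes it has queried. It may randomize, discard work and perform unlimited computation.

**Theorem 4.3 (Lower bound for all algorithms).** *Let $n\ge4$ be even, $m=n/2$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/(32n^3)$. The errors can be chosen so that the following holds for uniform $\theta$ and every $Q\le2^{n/2}-2$. Any algorithm with $\varepsilon$-accurate access solves $I_{\theta,\delta}$ within $Q$ queries with probability at most $Q\,2^{-n/2}$. An algorithm that always succeeds makes at least $2^{n/2-1}$ queries in expectation.*

The errors are consistent with one another, since all reported values are exact for one nearby objective. Exact strong branching solves the same instances with $O(n^2)$ LP solves.

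The exponent $n/2$ is the right one for expert trees of this shape.

**Proposition 4.4 (Matching upper bound).** *Suppose that the LP optima at open nodes are unique and that some solving tree has a closed child at every branching. Then a deterministic algorithm finds a solving tree with $O(n2^{n/2})$ queries, without using the objective, the LP values or the scores.*

The construction and proofs are in Section 5.2.

## 5 Proofs of the Main Results

### 5.1 Proofs for Errors in Strong Branching Scores

#### 5.1.1 Setup and the Instance Family

Put $\omega_1=1$, $\omega_2=n-3+\delta$, and $\omega_j=n-1$ for $j\ge3$. The sum of these weights is $W=n^2-2n+\delta\le(n-1)^2$. The instance $J_{n,\delta}$ maximizes a real variable $t$ subject to $x\in\{0,1\}^n$ and

$$
0\le s_j\le 2x_j,\qquad s_j\le 2-2x_j\qquad(j\in[n]),
$$

$$
t\le\sum_{j=1}^n\omega_js_j,\qquad t\le 2n^2(1-x_1)-1,\qquad t\le n^2(2x_1+s_2)-\sum_{j=2}^nx_j. \tag{2}
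$$

**Lemma 5.1.** *We have $\mathrm{OPT}=0$, and the node values are as follows.*

1. *If $x_1$ is fixed to $1$, then $z(N)=-1$.*
2. *If $x_1$ is fixed to $0$ and $x_2$ is fixed, then $-z(N)$ is the number of variables fixed to $1$. The unique optimum sets all free $x_j$ to $0$.*
3. *Otherwise $z(N)=\sum_{j\text{ free}}\omega_j\ge1$. The unique optimum sets all free $x_j$ to $1/2$.*

*Proof.* An integral $x_j$ forces $s_j=0$. Thus $t\le0$ at integer points, and $t=0$ is feasible at $x=0$.

In case 1, the second bound in (2) equals $-1$ and the other two are nonnegative.

In case 2, the third bound is $t\le-\sum_{j\ge2}x_j$. The other two bounds are nonnegative, so they are redundant.

In case 3, we have $s_j\le1$, and equality requires $x_j=1/2$. The first bound gives $t\le\sum_{j\text{ free}}\omega_j$, with equality only if $x_j=1/2$ and $s_j=1$ for all free $j$. At that point $x_1\le1/2$ and $2x_1+s_2\ge1$. The other two bounds are then at least $n^2-n+1>W$, so equality is attained. ∎

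#### 5.1.2 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* The open nodes are those in case 3 of Lemma 5.1. Branching on $x_j$ at such a node either lowers the value by $\omega_j\ge1$ or lowers it to a finite nonpositive number. This proves item 1.

Consider a node at which $x_1$, $x_2$ and exactly $k$ of $x_3,\dots,x_n$ are free. Its value is $z=k(n-1)+n-2+\delta$. The improvements for $x_1$ are $1$ and $z+1$. Both improvements for any other free $x_j$ equal $\omega_j$. The scores are therefore

$$
x_1:\ (k+1)(n-1)+\delta,\qquad x_2:\ \omega_2^2\le(n-2)^2,\qquad x_j\ (j\ge3):\ (n-1)^2. \tag{3}
$$

Taking $k=n-2$ proves item 2.

For item 3, note that $\hat\pi$ never selects a variable whose true score is at least $n-2$ below the maximum. In particular, it does not select $x_2$ at the root.

Suppose that it selects $x_1$. The child $x_1=1$ is closed. The child $x_1=0$ has value $W-1\ge n$. There $x_2$ has score $(W-1)W\ge n^2$, and every other candidate has score $(n-1)^2$. So $\hat\pi$ selects $x_2$, whose children have values $0$ and $-1$. The tree has $5$ nodes.

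Suppose instead that it selects some $x_j$ with $j\ge3$. For $1\le k\le n-3$, the scores of $x_1$ and $x_2$ in (3) are at most $(n-1)^2-(n-2)$. Hence, on every path, $\hat\pi$ first branches on all of $x_3,\dots,x_n$. At $k=0$, the score of $x_2$ exceeds that of $x_1$ by

$$
\omega_2^2-(\omega_2+2)=(\omega_2-2)(\omega_2+1)\ge n-2,
$$

so $x_2$ comes next. Thus $x_1$ is last on every path. Every node with $x_1$ free is open, so the tree is the complete binary tree of depth $n$. ∎

*Proof of Corollary 3.2.* Since $\varepsilon<(n-2)/2$, item 3 of the theorem applies. In item 1 of the corollary, $x_3$ wins at the root because $\varepsilon>\delta$.

For item 2, let $\xi_j$ be the root noise and let $M=\max_{j\ge3}\xi_j$. The probability that $x_1$ wins is at most

$$
\Pr[\xi_1\ge M]+\Pr[M-\delta\le\xi_1<M]\le\frac1{n-1}+\frac{\delta}{2\varepsilon}\le\frac2n. \qquad∎
$$

**Remark 5.2.** The exponent remains asymptotically optimal if continuous variables are counted. Split $\{3,\dots,n\}$ into $O(n/\log n)$ groups $G$ of size at most $\log_2n$. Replace each sum $\sum_{j\in G}\omega_js_j$ by one nonnegative variable, bounded above by each of the at most $n$ linear pieces of $\sum_{j\in G}\omega_j\min(2x_j,2-2x_j)$. The LP values and the optimal $x$ are unchanged. The new instance has $n+O(n/\log n)$ variables and $O(n^2)$ constraints.

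#### 5.1.3 Proof of Proposition 3.3

Let $x_j$ close both children of the root. Let $N$ be open, and put $g=z(N)-\mathrm{OPT}>\eta$. An LP optimum at $N$ cannot lie in either child of the root, so $x_j$ is a candidate at $N$. Both of its children are closed, so its score is at least $g^2$.

A maximizer of (1) therefore has an infeasible child or a factor of at least $g$. Since $g>\eta$, it has a closed child in either case. Hence at most $k$ nodes in the policy's tree have two open children.

The open nodes thus form a tree with at most $k+1$ leaves and at most $n$ nodes on each path from the root. There are at most $(k+1)n$ branchings. ∎

### 5.2 Proofs for General Branching Policies

#### 5.2.1 Setup and the Instance Family

Let $r=n-m\ge2$, and put $\gamma_j=(r+1-j)/(r+1)^2$ for $j\in[r]$. Then $\gamma_1>\dots>\gamma_r>0$ and $\sum_j\gamma_j<1/2$.

**Definition 5.3.** The instance $I_{\theta,\delta}$ has binary variables $x_1,\dots,x_m,y_1,\dots,y_r$ and continuous variables $s_i,e_i,p_i,g_j,t,\lambda\in[0,1]$. Its constraints are

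$$
s_i+e_i=2x_i,\qquad p_i\le\lambda,\qquad p_i\le s_i,\qquad p_i\ge\lambda+s_i-1\qquad(i\in[m]), \tag{4}
$$

$$
2y_j\le1+2\sum_{l<j}y_l,\qquad g_j\le2y_j,\qquad g_j\le\lambda\qquad(j\in[r]), \tag{5}
$$

$$
\lambda\le t\le2\sum_{j=1}^ry_j. \tag{6}
$$

Its objective is $c^{\theta,\delta}=c^0+\delta D_\theta$, where

$$
c^0(v)=2nt+\sum_{i=1}^m(s_i-4ne_i),
$$

$$
D_\theta(v)=\sum_{i\in\theta}(s_i-p_i)-\sum_{i\notin\theta}(\lambda-p_i)+\sum_{j=1}^r\gamma_j(g_j-y_j).
$$

Summing the absolute values of the coefficients gives

$$
\|c^{\theta,\delta}-c^0\|_1\le2n\delta,\qquad \|c^0\|_1\le4n^2,\qquad\|c^{\theta,\delta}\|_1\le4n^2. \tag{7}
$$

The idea is as follows. Branching in the order $y_1,\dots,y_r$ makes one child infeasible at each step, while the reverse order enumerates $2^r$ assignments. The LP optimum offers only the reverse order, unless the $x_i$ fixed to $0$ are exactly those with $i\in\theta$.

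For a node $N$, let $Z$ and $O$ be the sets of indices $i$ with $x_i$ fixed to $0$ and to $1$, respectively. Let $h$ be the smallest index with $y_h$ fixed to $1$, or $h=r+1$ if there is none. Let $d$ be the largest index below $h$ with $y_d$ free, or $d=0$ if there is none.

**Lemma 5.4 (LP optima).** *A node is infeasible exactly when $d=0$ and $h\le r$. Every other node has a unique LP optimum. In it, all free $x_i$ equal $1/2$ and all continuous variables are $0$ or $1$. Its value is*

$$
z(N)=m-|Z|-4n|O|+\delta|\theta\setminus Z|+\varphi(N), \tag{8}
$$

*where one of the following cases applies.*

- *(a) All $y_j$ are fixed to $0$. Then $\varphi=0$.*
- *(b) $d\ge1$ and $Z\ne\theta$. Then $y_d=1/2$, all other free $y_j$ are $0$, and $\varphi=2n-\delta\sum_j\gamma_jy_j\in(2n-\delta/2,\,2n)$.*
- *(c) $d\ge1$ and $Z=\theta$. Then all free $y_j$ equal $1/2$, and $\varphi\in(2n,\,2n+\delta/4)$.*

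*In cases (a) and (b), the optimum does not depend on $\theta$ or $\delta$.*

*Proof.* Take a feasible point and a free $x_i$. Replacing $(x_i,s_i,e_i,p_i)$ by $(1/2,1,0,\lambda)$ preserves feasibility and raises $c^0$ by $1-s_i+4ne_i$. It does not lower $D_\theta$, because (4) gives $s_i-p_i\le1-\lambda$ and $\lambda-p_i\ge0$. So every optimum has $s_i=1$ and $e_i=0$, and hence $x_i=1/2$.

Fixing $x_i=b$ forces $s_i=e_i=b$. Thus every optimum has $s_i=\mathbf 1[i\notin Z]$ and $e_i=\mathbf 1[i\in O]$, and (4) then gives $p_i=\lambda s_i$. These values satisfy (4) for every $\lambda$. Substituting them gives (8), where $\varphi(N)$ is the maximum of

$$
2nt+\delta\sum_j\gamma_j(g_j-y_j)-\delta\lambda\,|Z\triangle\theta| \tag{9}
$$

subject to (5), (6), the variable bounds and the fixings of $y$.

If $d=0$ and $h\le r$, the first inequality of (5) fails at $j=h$. If $d=0$ and $h=r+1$, then $y=0$. This forces $t=\lambda=0$ and $g=0$, which is case (a).

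Now let $d\ge1$. Any choice with $y_d=1/2$ and all free $y_j\le1/2$ satisfies the first inequality of (5), because every variable fixed to $1$ comes after $y_d$. Such a choice also permits $t=1$.

*Case (b).* The terms of (9) involving $g$ and $\lambda$ sum to at most $\delta\lambda(\sum_j\gamma_j-1)$, which is negative if $\lambda>0$. Setting $\lambda=0$ and $g=0$ preserves (5) and (6), so every optimum has these values.

Let $\sigma$ be the sum of the free $y_j$ with $j\le d$. We have $t\le\min(1,2\sigma)$. If $h=r+1$, this follows from (6). If $h\le r$, it holds because (5) at $j=h$ gives $\sigma\ge1/2$.

Also, $\sum_{j\text{ free}}\gamma_jy_j\ge\gamma_d\sigma$, with equality only if all free $y_j$ other than $y_d$ vanish. Apart from the constant contributed by the fixed variables, (9) is therefore at most

$$
2n\min(1,2\sigma)-\delta\gamma_d\sigma.
$$

Since $0<\delta\gamma_d<4n$, this expression has the unique maximizer $\sigma=1/2$. The stated point, with $t=1$, is the only one that attains the bound.

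*Case (c).* The last term of (9) vanishes. We have $g_j-y_j\le\min(2y_j,1)-y_j$. This bound is $0$ for a fixed $y_j$. For a free $y_j$ it is at most $1/2$, with equality only at $y_j=1/2$.

All terms are maximized together by taking $t=\lambda=1$, all free $y_j=1/2$ and $g_j=\min(2y_j,1)$. No other point does so, since $g_d=1$ forces $\lambda=1$. The value is $2n+\frac\delta2\sum_{j\text{ free}}\gamma_j$. ∎

**Lemma 5.5 (Open nodes).** *We have $\mathrm{OPT}=0$. A node is open exactly when it is feasible, has $O=\emptyset$, and is not the complete all-zero assignment. That assignment is the only node of value $0$.*

*Proof.* If $O\ne\emptyset$, then (8) gives $z(N)<2m-2n+1/4<0$. By (5), integer points have $y=0$. The all-zero assignment has value $0$, so $\mathrm{OPT}=0$. Any other feasible node with $O=\emptyset$ has a free $x_i$ or has $d\ge1$. In both cases (8) gives $z(N)\ge1$. ∎

Call $N$ a *suffix node* if $O=\emptyset$ and its free $y$ variables are exactly $y_1,\dots,y_d$ for some $d\ge1$. The root is a suffix node. The two lemmas give the following fact.

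> **(S)** Every suffix node is open. If $Z\ne\theta$, its candidates are $y_d$ and the free $x_i$.

Suffix nodes have value above $2n-1/2$, and the root has value below $4n-3$. Our lower bounds count only branchings at suffix nodes. Together with Lemma 5.4, this justifies Remark 4.2.

#### 5.2.2 Proof of Theorem 4.1

**Strong branching.** Uniqueness of LP optima is part of Lemma 5.4. We follow the path on which each branching variable is set to $0$. It has three phases, and the first or last may be empty.

*Phase 1: $Z\subsetneq\theta$ and all $y_j$ are free.* The candidates are $y_r$ and the free $x_i$. Since $r\ge2$, both children for $y_r$ are in case (b). Its improvements are below $\delta/2$, so its score is below $1$.

For a free $x_i$, (8) gives $\Delta^{(1)}=4n$. If $i\notin\theta$, the child $x_i=0$ stays in case (b), and $\Delta^{(0)}=1$. If $i\in\theta$, then $\varphi$ rises by less than $3\delta/4$ in that child, and $\Delta^{(0)}>1+\delta/4$.

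Strong branching therefore selects some $x_i$ with $i\in\theta\setminus Z$. The child $x_i=1$ is closed. This continues until $Z=\theta$.

*Phase 2: $Z=\theta$, and the fixed $y$ variables are $y_1=\dots=y_k=0$ with $0\le k<r$.* Case (c) makes $y_{k+1}$ a candidate. By Lemma 5.4, the child $y_{k+1}=1$ is infeasible and every other candidate has two feasible children. So $y_{k+1}$ alone has infinite score, and it is selected.

*Phase 3: all $y_j$ are fixed to $0$.* The candidates are the remaining $x_i$, and each child $x_i=1$ is closed.

Altogether there are $n$ branchings, each with a closed child, and hence $2n+1$ nodes. In any solving tree, Lemma 5.5 keeps the all-zero path open until all $n$ variables are fixed. So no solving tree is smaller. This proves item 1.

**Reference decisions.** For a suffix node $N$, let $v(N)$ be the point in case (b) of Lemma 5.4. Among $y_d$ and the free $x_i$, let $a^0(N)$ be the variable selected by the scores

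$$
\mathrm{Score}(c^0,N,v(N),j)+\xi(N,j).
$$

Define $a^{\theta,\delta}(N)$ in the same way, with $c^{\theta,\delta}$ in place of $c^0$. If $Z(N)\ne\theta$, then $a^{\theta,\delta}(N)$ is the actual decision of $\hat\pi$. Put

$$
q(\delta)=\max_{N,\theta}\ \Pr_\xi\big[a^{\theta,\delta}(N)\ne a^0(N)\big].
$$

If one of these variables has infinite score, the two decisions coincide. Otherwise, let $\kappa$ be the largest change in their scores when $c^0$ is replaced by $c^{\theta,\delta}$. The decisions coincide whenever the noisy scores at $c^0$ are pairwise more than $2\kappa$ apart.

Those scores are almost surely distinct, and $\kappa\to0$ as $\delta\to0$ by continuity. There are finitely many pairs $(N,\theta)$, so $q(\delta)\to0$. From now on, let $\delta$ be small enough that

$$
n\,q(\delta)\le2^{-m}. \tag{10}
$$

In the setting of item 3, (7) gives $\kappa\le2nL\delta$. Two noisy scores are within $2\kappa$ of each other with probability at most $2\kappa/\varepsilon$. A union bound over pairs gives $q(\delta)\le2n^3L\delta/\varepsilon$. The stated bound on $\delta$ therefore implies (10).

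**Counting paths.** For $w\in\{0,1\}^r$, define a reference path as follows. Start at the root, branch on $a^0(N)$, and move to the child consistent with $x=0$, $y=w$. Stop once $y_1$ is fixed. The path branches at no more than $n$ nodes, all of them suffix nodes. Its last node fixes $y=w$.

Call $w$ *lost* if one of these branching nodes has $Z(N)=\theta$ or $a^{\theta,\delta}(N)\ne a^0(N)$.

The path does not depend on $\theta$. Its sets $Z(N)$ form a chain with at most $m+1$ members. So the first event has probability at most $(m+1)2^{-m}$.

Whether a given node $N$ lies on the path depends only on the noise at nodes with fewer fixed variables. It is therefore independent of $\theta$ and $\xi(N,\cdot)$. Summing over $N$ bounds the probability of the second event by $nq(\delta)$.

By (10), each $w$ is lost with probability at most $(m+2)2^{-m}$. By Markov's inequality, the probability that at least half of all $w$ are lost is at most $(m+2)2^{1-m}$.

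If $w$ is not lost, then (S) shows that its whole reference path lies in $\mathcal T_{\hat\pi}(I_{\theta,\delta})$. The last nodes for different $w$ have disjoint subtrees. So if fewer than half are lost, the tree has more than $2^{r-1}$ leaves, and hence more than $2^r=2^{n-m}$ nodes. This proves items 2 and 3. ∎

#### 5.2.3 Proof of Theorem 4.3

Give the algorithm the objective $c^0$, and report all LP values and scores as computed from $c^0$. The feasible region lies in the unit cube. By (7), finite LP values are then wrong by at most $2n\delta$, and finite improvements by at most $4n\delta$. Each finite factor in (1) is at most $4n^2$. Finite scores are therefore wrong by at most $32n^3\delta\le\varepsilon$. Infinite values are reported correctly, since the constraints are fixed.

By Lemmas 5.4 and 5.5, the answer at a node $N$ is the same for all $\theta\ne Z(N)$. Call it the *default answer*.

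Consider a solving tree in which no internal node has $Z=\theta$. For each $w\in\{0,1\}^r$, follow the path consistent with $x=0$, $y=w$. By (S) and induction, it stays among open suffix nodes until all of $y$ is fixed. Different $w$ therefore reach different leaves. The tree has at least $2^r-1>Q$ internal nodes. Hence an algorithm that succeeds within $Q$ queries must query a node with $Z=\theta$.

Fix the algorithm's random choices, and run it for at most $Q$ queries with default answers. This produces at most $Q$ sets $Z(N)$, independently of $\theta$. If $\theta$ is not among them, the real run makes the same queries and so does not succeed within $Q$ queries. The success probability is thus at most $Q2^{-m}$.

Finally, put $K=2^{n/2}$. An algorithm that always succeeds has an expected number of queries of at least

$$
\sum_{Q=0}^{K-2}\Big(1-\frac QK\Big)=\frac{(K-1)(K+2)}{2K}\ge\frac K2. \qquad∎
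$$

#### 5.2.4 Proof of Proposition 4.4

We may assume that the root is open. Call a free variable *forced* at an open node if at least one of its two children is closed. A forced variable need not be a candidate. Let $U(N)$ be the set of variables that are fixed or forced at $N$. It can be found with at most $2n$ queries. If an open node $N'$ extends $N$, then $U(N)\subseteq U(N')$.

Call an open node *reachable* if it arises from the root by repeatedly branching on a forced candidate and moving to the open child. The algorithm explores reachable nodes, visiting each at most once. It stops at the first node $N^*$ that has $|U(N^*)|\ge n/2$ or has a candidate with two closed children. Such a node exists, because the last open node of the assumed solving tree is reachable and has such a candidate.

**Cost of the search.** We encode each reachable node $N$ by a bit string. Start with $N'$ equal to the root. While some variable forced at $N'$ has not been examined, examine the one of smallest index. Write $1$ if it is fixed in $N$, and $0$ otherwise. After writing $1$, extend $N'$ by the value that $N$ gives this variable.

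Throughout, $N$ extends $N'$, so $N'$ is open. Each extension therefore moves to the unique open child for the forced variable. The process can thus be replayed from the bits and the instance alone.

The process ends with $N'=N$. Suppose not, and take a branching sequence that shows $N$ to be reachable. Consider the first variable in this sequence that is not fixed in $N'$. It is forced at a node that $N'$ extends, so it is forced at $N'$. It was then examined and added to $N'$, a contradiction.

Every examined variable lies in $U(N)$, so the string has at most $|U(N)|$ bits. Consequently, only $O(2^{n/2})$ reachable nodes have $|U(N)|<n/2$. The search uses $O(n2^{n/2})$ queries.

**Completing the tree.** Keep the path to $N^*$, whose siblings are all closed. If a candidate closes both children of $N^*$, branch on it and stop.

Otherwise $|U(N^*)|\ge n/2$, and we branch on arbitrary candidates below $N^*$. A branching can have two open children only if its variable lies outside $U(N^*)$. This happens at most $n/2$ times on any path. The open nodes below $N^*$ therefore form a tree with at most $2^{n/2}$ leaves and depth less than $n$. Completing it takes $O(n2^{n/2})$ further queries. ∎

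## 6 Conclusion and Discussion

The instability found by Cheng and Basu is as large as the number of binary variables permits, and one misestimated score is enough to trigger it. In the worst case, a different training objective does not remove it. Every continuous scoring rule, evaluated with any positive amount of noise, fails on some instances where exact strong branching is optimal. General algorithms with slightly inexact objective data also need exponential effort.

These are worst-case statements about plain branch-and-bound, and propagation would simplify our instances. In Theorem 4.1 the parameter $\delta$ depends on the rule and the noise, so a sufficiently sensitive rule may still succeed on a fixed distribution. The results of Section 4 also use the restriction to fractional variables, and they do not cover exact discontinuous features such as the optimal basis.

We leave two questions open. One is whether Theorem 4.1 holds for set packing or set covering. The other is the exact exponent in Theorem 4.3 when the expert tree has polynomial size but arbitrary shape.
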